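\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\mrb}{\mathrm{MRB}}
\newcommand{\cw}{\operatorname{cw}}
\newcommand{\vs}{\operatorname{vs}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Approximating Running Buffers for Unlabeled Uniform Cylinders within $\varepsilon\sqrt n$: Algorithm and Nearly Matching Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that rearranges objects on a tabletop may have to park some of them off the table. The minimum number of running buffers ($\mrb$) is the least parking capacity with which the task can be done. For $n$ unlabeled uniform cylinders, Gao, Feng, Huang and Yu showed that the worst-case $\mrb$ is $\Theta(\sqrt n)$ and that a plan with $O(\sqrt n)$ running buffers can be found in polynomial time. We ask how close an efficient planner can come to the optimum of the instance at hand.
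On the algorithmic side, for every fixed $\varepsilon>0$, we compute in polynomial time a plan for unlabeled uniform cylinders that uses at most $\mrb+\varepsilon\sqrt n$ running buffers.
On the structural side, we show that the exponent $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$: for every fixed $0<\gamma<1/2$, it is NP-hard to distinguish $\mrb=0$ from $\mrb\ge n^{1/2-\gamma}$. For labeled uniform cylinders, even an additive error of $n^{1-\gamma}$ is NP-hard to achieve.
\end{abstract}

\section{Introduction}\label{sec:intro}
Anyone who has reordered jars on a crowded counter has had to set a few of them aside. A robot that repacks a tray faces the same need, and its work cell has limited room for the purpose. Gao, Feng, Huang and Yu \cite{gao} measure this need by the \emph{minimum number of running buffers} ($\mrb$), the least number of external storage places that suffices for a rearrangement with overhand grasps.

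Their theory has two parts. First, computing $\mrb$ is NP-hard for labeled objects whose shapes are tailored to the reduction. Second, $n$ unlabeled uniform cylinders may need $\Omega(\sqrt n)$ running buffers, and their polynomial-time algorithm \textsc{SepPlan} never uses more than about $109\sqrt n$. This guarantee is the same for easy and for difficult instances. They leave open the complexity of the unlabeled problem, and that of the labeled problem for uniform cylinders.

We strengthen both parts. All of our results concern $n$ uniform cylinders and external buffers.
\begin{itemize}
\item In the unlabeled setting, we replace the guarantee $O(\sqrt n)$ by $\mrb+\varepsilon\sqrt n$, in time $n^{O(\varepsilon^{-10})}$ (Theorem~\ref{t:scheme}). On instances with $\mrb=\Omega(\sqrt n)$, this is a polynomial-time approximation scheme.
\item In the same setting, it is NP-hard to tell whether no buffer is needed or at least $n^{1/2-\gamma}$ are, for each fixed $0<\gamma<1/2$ (Theorem~\ref{t:unlabeled}). Under the Exponential Time Hypothesis, an error of $\sqrt n/\log^Cn$ is already out of polynomial reach, for some constant $C$ (Corollary~\ref{c:eth}).
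\item In the labeled setting, it is NP-hard to find a plan with at most $\mrb+n^{1-\gamma}$ running buffers, for each fixed $0<\gamma<1$ (Theorem~\ref{t:labeled}). Every plan has error at most $n$, so this exponent is optimal too.
\end{itemize}
The running time of the scheme makes it a theoretical result, and we report no experiments.

\textbf{Paper organization}. Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:prelim} fixes the model and the results we cite. Sec.~\ref{sec:hard} proves the hardness results. Sec.~\ref{sec:alg} develops the approximation scheme, and Sec.~\ref{sec:concl} lists open problems. The two longest proofs are in the appendix.

\section{Related Work}\label{sec:related}
Han et al.\ \cite{han} connect the number of grasps in labeled rearrangement to feedback vertex sets. They realize subdivided digraphs of small degree by scattered clusters of identical objects, a device that we reuse in Sec.~\ref{sec:labeled}. Bereg and Dumitrescu \cite{bereg} bound the number of lifts for unlabeled discs. The closest work to ours is \cite{gao}, whose Theorems 2 and 4 we improve.

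On an abstract bipartite graph, the unlabeled problem is a form of independent set reconfiguration, and it also models energy barriers in RNA folding. In these forms it is NP-hard \cite{manuch,lokshtanov}, but the graphs involved are not restricted to those of congruent discs. The buffer size is bounded in terms of pathwidth \cite{deberg}. Bulteau, Marchand and Ponty \cite{bulteau} relate the problem to directed pathwidth through a maximum matching, and our Lemma~\ref{l:reduce} is a variant of this idea.

Among graph layout problems, cutwidth has an $O(\log n)$-approximation \cite{anand}, as does the related problem of sweeping a disc by short curves \cite{harpeled}. For a single balanced cut in a planar graph there is a bicriteria approximation scheme \cite{fox}. None of these results yields an error of $\varepsilon\sqrt n$ for a whole ordering, and we know of no earlier scheme of this kind. Grid-like vertex gadgets and gap amplification by copying vertices are familiar in layout reductions \cite{monien,bodlaender}. Our reductions must in addition be realized with few discs.

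Our algorithm borrows four tools. These are the separator recursion of \textsc{SepPlan} \cite{gao}, the tracking of enclosed weight along dual walks by Park and Phillips \cite{park}, directed expander decomposition (see \cite{bernstein}), and the submodular uncrossing and commitment arguments of Bienstock and Seymour \cite{bienstock} and Tamaki \cite{tamaki}. The new step is to break every cut of an optimal ordering into a bounded number of short pieces, and to show that polynomially many pieces can stand in for all the others.

\section{Preliminaries}\label{sec:prelim}
\subsection{Rearrangement with External Buffers}
An instance consists of $n$ start discs and $n$ goal discs of equal radius, the footprints of the cylinders. No two starts overlap, and no two goals overlap. A plan moves one object at a time. Each object goes from its start to a goal, either directly or through an external buffer, and may not be put down on another object. In the \emph{labeled} setting each object has its own goal. In the \emph{unlabeled} setting any object may fill any goal.

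\begin{problem}[Running Buffer Minimization \cite{gao}]
Find a plan for which the largest number of simultaneously buffered objects is as small as possible. This minimum is $\mrb$.
\end{problem}

The labeled and unlabeled versions are called LRBM and URBM. The \emph{labeled dependency graph} has an arc $o\to o'$ when the goal of $o$ overlaps the start of another object $o'$. The \emph{unlabeled dependency graph} is the overlap graph between the set $S$ of starts and the set $T$ of goals. It is planar with maximum degree at most $5$ \cite[Proposition 3]{gao}. For $X\subseteq T$, put $f(X)=|N(X)|-|X|$. Prefixes of an ordering always include the empty set. The following formula is from \cite{gao}; we include a proof for completeness.

\begin{proposition}\label{p:order}
In URBM, $\mrb$ is the minimum, over orderings of $T$, of the largest value of $f$ on a prefix. Any ordering gives, in polynomial time, a plan that needs no more running buffers than this largest value.
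\end{proposition}
\begin{proof}
When exactly the goals $X$ are filled, at least $|N(X)|$ objects have left their starts, so at least $f(X)$ are buffered.

Conversely, let $X_i$ be the prefix of size $i$. Sort the starts so that every $N(X_i)$ is an initial segment, and put $p_i=\max(|N(X_i)|,i)$. If $p_i>p_{i-1}$, pick up the next $p_i-p_{i-1}$ objects, buffering all but the last, which goes to the $i$th goal. Otherwise fill that goal from a buffer. Afterwards $p_i-i=\max(f(X_i),0)$ objects are buffered.
\end{proof}

\subsection{Layouts, Separators, and Expanders}
The \emph{cutwidth} $\cw(H)$ of a graph is the minimum, over vertex orderings, of the largest number of edges leaving a prefix $X$. The \emph{vertex separation} $\vs(H)$ is defined likewise with $|N(X)\setminus X|$. We use the following results. All constructions take polynomial time.
\begin{itemize}
\item[(F1)] Given $H$ and $k$, deciding $\cw(H)\le k$ and deciding $\vs(H)\le k$ are NP-complete, even for planar $H$ of maximum degree $3$ \cite{monien}.
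\item[(F2)] A planar graph on $\nu$ vertices has a \emph{visibility representation} on an $O(\nu)\times O(\nu)$ integer grid. Vertices are disjoint horizontal bars. Each edge is a vertical segment that joins the bars of its ends and meets no other bar \cite{tamassia}.
\item[(F3)] For every square $t$ there is a graph on $t$ vertices, of degree at most $8$, in which $|N(X)\setminus X|\ge c|X|$ whenever $|X|\le t/2$. Here $c>0$ is an absolute constant \cite[Sec.~8]{hoory}.
\item[(F4)] From a planar graph on $\nu$ vertices one can delete $O(\sqrt\nu)$ vertices and leave components of size at most $2\nu/3$. For any $s\ge1$, one can delete $O(\nu/\sqrt s)$ vertices and leave components of size at most $s$ \cite{lt1,lt2}.
\end{itemize}

\section{Structural Analysis and Hardness of Approximation}\label{sec:hard}
Both reductions multiply a layout parameter by a factor $t$. The number of objects grows like $t^2$ in the unlabeled case and like $t$ in the labeled case, which explains the two exponents.

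\subsection{Unlabeled Running Buffers and Cutwidth}
Let $P\subset\Z^2$ be a finite set of \emph{cells}, viewed as an induced subgraph of the grid. For each cell $(x,y)$ and $i,j\in\{0,1\}$, place a disc of radius $2$ at $3(2x+i,2y+j)$. It is a start if $i=j$ and a goal otherwise. Since $3<4<3\sqrt2$, two discs overlap exactly when their centers are at distance $3$, so this is a valid URBM instance $I(P)$.

Within a cell, both goals overlap both starts. For adjacent cells $c,c'$, there is exactly one overlap between a goal of $c$ and a start of $c'$. Given $X\subseteq T$, call a cell \emph{full} if both its goals are in $X$, \emph{empty} if neither of its starts is in $N(X)$, and \emph{mixed} otherwise.

\begin{lemma}\label{l:cells}
No full cell is adjacent to an empty cell, and at most $f(X)$ cells are mixed. Moreover, $\mrb(I(P))\le\cw(P)+1$.
\end{lemma}
\begin{proof}
The first claim follows from the overlaps between adjacent cells. Full and empty cells contribute $0$ to $|N(X)|-|X|$, and a mixed cell contributes at least $1$.

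If $X$ consists of the goals of a set $W$ of cells, then $f(X)$ is at most the number of edges of $P$ leaving $W$. Omitting one goal raises $f$ by at most $1$. Now fill the goals cell by cell along an optimal cutwidth ordering.
\end{proof}

Let $H$ be planar, with maximum degree at most $3$, $\nu$ vertices and $\mu$ edges. Fix an integer $t\ge1$, put $h=(\mu+3)t$, and take a visibility representation of $H$. We build a set $P$ of cells as follows.
\begin{itemize}
\item A bar $[x_1,x_2]\times\{y\}$ becomes a \emph{block} of three rectangular \emph{parts}, all with bottom row $10hy$. The \emph{neck} has height $h$ and occupies columns $10hx_1,\dots,10hx_2+2h$. Directly to its left and right are two \emph{wings} of width $2h+1$ and height $h+3t$.
\item Distribute the odd numbers $1,3,\dots,2\mu t-1$ among the edges, $t$ to each. An edge with abscissa $x$ becomes $t$ \emph{wires}. For each of its numbers $j$, the wire consists of the cells of column $10hx+j$ between the two necks.
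\end{itemize}
Wires lie in distinct odd columns, at distance at least $2$ from the wings. With the scale $10h$, the only adjacencies between different blocks and wires are those joining a wire to its two necks. Also $|P|=O(\nu^2h^2)=O(\nu^4t^2)$.

\begin{lemma}\label{l:blocks}
With $K=h+3t+t\cw(H)$, we have $K\le\mrb(I(P))\le K+2$.
\end{lemma}
\begin{proof}
\emph{Upper bound.} Treat the blocks in an optimal order for $H$. In each block, list the left wing, the neck, the incident wires not yet listed, and the right wing. List parts column by column from the left, each column from the bottom. List each wire starting at the current neck.

A wire, together with its two attaching edges, contributes at most one edge to any cut. While a wing is being listed, its block contributes at most $h+3t+1$ edges and the wires at most $t\cw(H)$. In the other two stages, the block contributes at most $h+1$ and the wires at most $t\cw(H)+3t$. Hence $\cw(P)\le K+1$, and Lemma~\ref{l:cells} applies.

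\emph{Lower bound.} Suppose that some goal ordering keeps $f<K$. As $K\le2h$, fewer than $2h$ cells are mixed at any time. Call a column of a block \emph{clean} if it has no mixed cell. A clean column is entirely full or entirely empty, and every part has at least two clean columns.

A \emph{front} is a pair of clean columns of one block, one full and one empty, with no clean column between them. Each of the bottom $h$ rows has a mixed cell between the two columns of a front. So at any time there is at most one front in all of $P$.

For a part $Q$, let $\tau(Q)$ be the first time it has a full column. Filling a goal makes at most one cell full, so at that time $Q$ has exactly one full column. It therefore also has an empty column, and the front lies in $Q$. Order the vertices of $H$ by the times $\tau$ of their necks.

Fix a vertex $v$ with neck $Q$. At time $\tau(Q)$, all clean columns of its block on one side of the front are empty. The wing $R$ on that side has $\tau(R)>\tau(Q)$. Throughout $[\tau(Q),\tau(R)]$ the block has both a full and an empty column, so it contains the front. Thus no other neck has its time $\tau$ in this interval.

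Now consider time $\tau(R)$. The front lies in $R$, so each of the $h+3t$ rows of $R$ has a mixed cell. No neck contains a front. Hence the clean columns of the necks up to $v$ are full, and those of the later necks are empty. Take a wire between these two groups of necks and extend it through its column in both necks. The resulting path must have a mixed cell. These paths are disjoint from one another and from $R$. For a suitable $v$ there are at least $t\cw(H)$ of them, which gives $K$ mixed cells, a contradiction.
\end{proof}

\begin{theorem}\label{t:unlabeled}
Fix $0<\gamma<1/2$. For URBM with $n$ uniform cylinders, it is NP-hard to distinguish $\mrb=0$ from $\mrb\ge n^{1/2-\gamma}$.
\end{theorem}
\begin{proof}
Take a cutwidth instance $(H,k)$ from (F1), where we may assume $k\le\mu$. Add to $I(P)$ exactly $a=h+3t+tk+2$ isolated goals and $a$ isolated starts. The new goals lower $f$ by at most $a$, and by exactly $a$ if they are filled first. So the new instance has
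\[
\mrb=\max\bigl(0,\ \mrb(I(P))-a\bigr).
\]
By Lemma~\ref{l:blocks}, this is $0$ if $\cw(H)\le k$ and at least $t-2$ otherwise. Since $n=O(\nu^4t^2)$, we have $n^{1/2-\gamma}=O(\nu^2t^{1-2\gamma})$. This is at most $t-2$ for some $t=\nu^{O(1/\gamma)}$.
\end{proof}

\begin{corollary}\label{c:eth}
Under the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial-time algorithm for URBM with uniform cylinders has additive error at most $\sqrt n/\log^Cn$.
\end{corollary}
\begin{proof}
By (F1), a 3-SAT formula with $L$ variables reduces to $(H,k)$ with $\nu=L^{O(1)}$. Use the construction above with $t=2^{\lceil\sqrt L\rceil}$. As $n\ge t$, the error is $O(\nu^2t/L^{C/2})$, which is below $t-2$ for large $C$ and $L$. The formula would be decided in time $2^{O(\sqrt L)}$.
\end{proof}

\subsection{Labeled Running Buffers and Vertex Separation}\label{sec:labeled}
With labels, the start and goal of an object can be far apart, so planarity is no longer a constraint.

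\begin{lemma}\label{l:lanes}
From a graph $J$ without isolated vertices, one can build in polynomial time an LRBM instance with $4|E(J)|$ uniform cylinders and $\vs(J)\le\mrb\le\vs(J)+1$.
\end{lemma}
\begin{proof}
A vertex $v$ with edges $e_1,\dots,e_d$ becomes a \emph{lane} of objects
\[
a_{v,e_1}\to\dots\to a_{v,e_d}\to b_{v,e_1}\to\dots\to b_{v,e_d},
\]
whose \emph{hub} is $a_{v,e_d}$. For each edge $e=uv$, add the arcs $b_{u,e}\to a_{v,e}$ and $b_{v,e}\to a_{u,e}$.

Only goals of $b$-objects and starts of $a$-objects need two overlaps, and the overlaps between these two kinds form a matching. So the required overlap graph is a disjoint union of paths. Realize each path by a row of discs of radius $2$ at spacing $3$, with rows $6$ apart.

To \emph{open} $v$, buffer its hub and move its other $a$-objects directly to their goals, last to first. Once $v$ and its neighbors have been opened, we can \emph{close} $v$ by moving its $b$-objects, last to first, and then its hub to their goals. Close the vertices in an optimal order, opening vertices only when needed. This takes at most $\vs(J)+1$ buffers.

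Conversely, follow any plan. Let $X$ be the set of vertices whose hub and $b$-objects are all at their goals; it grows one vertex at a time. If an edge $e$ joins $u\notin X$ to $X$, then $a_{u,e}$ has left its start. If no object of the lane of $u$ were buffered, then $a_{u,e}$ and, by induction, all later objects of the lane would be at their goals. This would put $u$ in $X$. So at least $|N(X)\setminus X|$ objects are buffered.
\end{proof}

\begin{theorem}\label{t:labeled}
Fix $0<\gamma<1$. For LRBM with $n$ uniform cylinders, it is NP-hard to find a plan with at most $\mrb+n^{1-\gamma}$ running buffers.
\end{theorem}
\begin{proof}
Let $(H,k)$ be a vertex separation instance with $\nu$ vertices. Put $\eta=1/(8\nu)$, let $t>4\nu+4$ be a square, and let $\Gamma$ be the graph from (F3). For some $R=O(\log\nu)$, every set of at least $\eta t$ vertices of $\Gamma$ has more than $t/2$ vertices within distance $R$. Any two such sets are therefore within distance $2R$.

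Define $J$ on $V(H)\times V(\Gamma)$. Distinct vertices $(u,i)$ and $(v,j)$ are adjacent if $u,v$ are equal or adjacent and $i,j$ are within distance $2R$. Then $J$ has $\nu^{O(1)}t$ edges. Listing the copies of each vertex consecutively shows that $\vs(J)\le(\vs(H)+1)t$.

For a prefix $X$ of any ordering of $J$, let $A$ be the set of vertices of $H$ with at least $\eta t$ copies in $X$. It grows one vertex at a time, so just after some vertex $v$ enters it we have $|N(A)\setminus A|\ge\vs(H)$. At that moment let $u=v$ or $u\in N(A)\setminus A$. At most $\eta t+1$ copies of $u$ are in $X$. By the choice of $R$, fewer than $\eta t$ are outside $X\cup N(X)$. Hence
\[
\vs(J)\ge(\vs(H)+1)\bigl((1-2\eta)t-1\bigr)\ge(\vs(H)+1)t-t/4-\nu .
\]
Apply Lemma~\ref{l:lanes}. If $\vs(H)\le k$, then $\mrb\le(k+1)t+1$. Otherwise $\mrb$ exceeds this number by more than $t/2$. Since $n\le\nu^{O(1)}t$, some $t=\nu^{O(1/\gamma)}$ gives $n^{1-\gamma}\le t/2$.
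\end{proof}

\section{An Approximation Scheme for URBM}\label{sec:alg}
We now show that the error $\varepsilon\sqrt n$ is attainable. We first rewrite the buffer count as a directed cut in a planar graph. Such a cut is a union of closed walks in the dual, which we break into a bounded number of short pieces. The algorithm searches over combinations of pieces from a pool of polynomial size. All constants in $O(\cdot)$ below are absolute.

\subsection{Running Buffers and Directed Cuts}
A \emph{credit instance} is a planar digraph $D$ on a set $V$ of at most $2n$ vertices, with integer \emph{credits} $w(v)\ge0$ such that $\deg(v)+w(v)\le6$. Here $\deg$ counts arcs in both directions. The \emph{energy} of $U\subseteq V$ is
\[
\E(U)=\out(U)-w(U),
\]
where $\out(U)$ counts the arcs leaving $U$. This function is submodular, and changing one vertex changes it by at most $6$. The \emph{height} of an ordering is the largest energy of a prefix. We write $\opt$ for the least height of an ordering of $V$.

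\begin{lemma}\label{l:reduce}
A URBM instance with uniform cylinders yields, in polynomial time, two credit instances with $\opt\le\mrb+1$. Orderings of both with height at most $k$ yield a plan with at most $k$ running buffers.
\end{lemma}
\begin{proof}
For $U\subseteq S\cup T$, let $\Psi(U)$ be $|U\cap S|-|U\cap T|$ plus the number of edges between $U\cap T$ and $S\setminus U$. Then $f(U\cap T)\le\Psi(U)$. By Proposition~\ref{p:order}, an ordering of $S\cup T$ with $\Psi\le k$ gives a plan with at most $k$ buffers.

Conversely, take an optimal goal ordering, insert before each goal its unlisted neighbors, and append the isolated starts. This ordering has $\Psi\le\mrb+1$.

Take a maximum matching, and let $S_0,T_0$ be the unmatched starts and goals, so that $|S_0|=|T_0|$. Direct matching edges from $S$ to $T$ and all other edges from $T$ to $S$. Checking each matched pair gives
\[
\Psi(U)=\out(U)-|U\cap T_0|+|U\cap S_0|.
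\]
Let $R$ be the set reachable from $T_0$. No arc leaves $R$, and $R\cap S_0=\emptyset$ because there is no augmenting path. So $R$ minimizes $\Psi$. By submodularity, $\Psi(U\cap R)$ and $\Psi(U\cup R)$ are both at most $\Psi(U)$.

The first instance is the digraph induced on $R$, with credit $1$ on $T_0$. Its energy is $\Psi$. The second is the reverse of the digraph induced on the complement of $R$, with credit $1$ on $S_0$. There the energy of $Y$ is $\Psi((S\cup T)\setminus Y)$. The sets $U\cap R$ and $U\cup R$, for prefixes $U$ of the ordering above, show that both have $\opt\le\mrb+1$. Given orderings of height at most $k$, the first followed by the reverse of the second has $\Psi\le k$.
\end{proof}

Fix an error scale $1\le\rho\le\sqrt n$. By (F4), we can find $B\subseteq V$ such that the components of $D-B$ have at most $\rho^2$ vertices and $|B|\le b:=c_1n/\rho$, for an absolute constant $c_1\ge2$. Put
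\[
\kappa=b/\rho\ge2,\qquad \alpha=\kappa^{-2},\qquad \lambda=\alpha\rho/4 .
\]
Until the proof of Theorem~\ref{t:scheme}, we assume $\lambda\ge1$. The next lemma is the recursion of \textsc{SepPlan} in the form that we need.

\begin{lemma}\label{l:sweep}
Let $\chi$ be a function on the subsets of $Y\subseteq V$ that is a sum of terms, each depending on one vertex or on the two ends of an arc of $D$. Suppose that changing one vertex changes $\chi$ by at most $6$. In polynomial time we can order $Y$ so that, on all prefixes,
\[
\chi\le\max(\chi(\emptyset),\chi(Y))+O\bigl(\min(\sqrt{|Y|},\ |Y\cap B|+\rho)\bigr).
\]
\end{lemma}
\begin{proof}
List a set $C\subseteq Y$ first, which raises $\chi$ by at most $6|C|$. Adding a component of $D[Y]-C$ then changes $\chi$ by an amount that does not depend on the other components. Add the components in increasing order of this amount. The values between components form a convex sequence, so they are at most $\max(\chi(C),\chi(Y))$. Order each component recursively.

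With the balanced separators of (F4), the excesses form a geometric series with sum $O(\sqrt{|Y|})$. Taking $C=Y\cap B$ at the top level gives the other bound.
\end{proof}

\subsection{Pieces and Signatures}
Draw the components of $D$ side by side. Join them by a path of \emph{helper} arcs through the outer face, starting at a new vertex $r$ with $w(r)=0$. The result is a connected plane digraph with arc set $A$ and maximum degree at most $8$, in which $r$ has degree $1$. Put $c_e=0$ for helper arcs and $c_e=1$ for the others.

A \emph{chain} is a vector $z\in\Z^A$. Its \emph{length} and \emph{boundary} are
\[
F(z)=\sum_ec_e\max(z_e,0),\qquad
\partial z=\sum_ez_e\bigl([\mathrm{left}(e)]-[\mathrm{right}(e)]\bigr),
\]
where the boundary is a formal sum of faces. Each arc $e$ gives two \emph{steps} between faces. The step $+e$ crosses it from right to left and has length $c_e$. The step $-e$ crosses back and has length $0$. Thus $z$ is a multiset of $\|z\|_1$ steps of total length $F(z)$.

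A \emph{piece} is a chain with boundary $[q]-[p]$ for some faces $p,q$, possibly equal. By flow decomposition, its steps form a walk from $p$ to $q$ together with closed walks. The letter $\beta$ always denotes a boundary of this form.

A \emph{potential} is a function $\pi:V\cup\{r\}\to\Z$. It defines the chain $\delta\pi$ with entry $\pi(u)-\pi(v)$ on the arc $u\to v$. By planar duality, these are exactly the chains with zero boundary. Fix a spanning tree. For any chain $z$, let $\pi_z$ be the potential with $\pi_z(r)=0$ for which $\delta\pi_z$ agrees with $z$ on the tree. The map $z\mapsto\pi_z$ is linear, so
\[
\E(z):=F(z)-\langle w,\pi_z\rangle
\]
is subadditive. For $U\subseteq V$ we have $\E(\delta1_U)=\E(U)$.

By a \emph{functional} we mean a linear function of chains with integer coefficients of absolute value $O(n)$, such as $z\mapsto\langle w,\pi_z\rangle$.

\begin{lemma}\label{l:dp}
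Given $\beta$ and $d\ge1$ functionals, consider the pieces with boundary $\beta$ and $\|z\|_1\le2|A|$. In time $n^{O(d)}$ we can list a shortest such piece for every attainable vector of values of the functionals.
\end{lemma}
\begin{proof}
Consider sequences of at most $2|A|$ steps that form a walk from $p$ to $q$ followed by closed walks. Minimize their total length by dynamic programming. The table is indexed by the number of steps, the current face, the face where the current walk must end, and the $d$ values so far. It has $n^{O(d)}$ entries.

The sum of such a sequence is an admissible piece whose length is at most the total length of the steps. Every admissible piece arises with equality.
\end{proof}

The next lemma, proved in the appendix, is the core of the scheme. It says that a bounded number of functionals determine a short piece up to a cheap deformation.

\begin{lemma}\label{l:signature}
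For each $\beta$ we can compute in polynomial time a list $\sigma_\beta$ of at most $\kappa$ functionals with the following property. Suppose that $z,z'$ have boundary $\beta$, length at most $2\lambda$, and $\sigma_\beta(z)=\sigma_\beta(z')$. Then $z$ can be turned into $z'$ by adding chains $\pm\delta1_v$ with $v\in V$, one at a time, while keeping
\[
\E\le\max(\E(z),\E(z'))+O(\rho).
\]
The sequence can be found in time polynomial in $n$, $\|z\|_1$ and $\|z'\|_1$.
\end{lemma}

We call $\sigma_\beta(z)$ the \emph{signature} of $z$. Two pieces as in the lemma are \emph{equivalent}.

\subsection{Searching over Pieces}
For every pair $(\beta,\beta')$, apply Lemma~\ref{l:dp} to the boundary $\beta$ and the functionals $\langle w,\pi_z\rangle$, $\sigma_\beta$ and $\sigma_{\beta'}$. Let $\mathcal P_0$ consist of the outputs of length at most $\lambda$, all single steps, and the zero chain. The \emph{pool} $\mathcal P$ consists of the pieces that are sums of two members of $\mathcal P_0$. It contains $\mathcal P_0$ and has $n^{O(\kappa)}$ members, each of length at most $2\lambda$.

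A \emph{state} is a multiset of at most $m$ members of $\mathcal P$ whose boundaries sum to zero. Its potential is $\sum\pi_z$ and its \emph{load} is $\sum\E(z)$, summed over its members. Two states are adjacent if their potentials are at $\ell_1$-distance at most $1$, or if one arises from the other by replacing a member with an equivalent one. The following lemma is also proved in the appendix.

\begin{lemma}\label{l:path}
Suppose that $w(V)\le6b$. For a suitable $m=O(\kappa^3)$, there is a path from the empty state to a state with potential $1_V$ on which all loads are at most $\opt$.
\end{lemma}

The potentials on this path need not take values in $\{0,1\}$, so we must still extract sets from them. An \emph{advance of height $k$} is a sequence $\emptyset=Z_0,\dots,Z_s$ of subsets of $V$, all of energy at most $k$, with $|Z_{i+1}\setminus Z_i|\le1$, $Z_s\ne\emptyset$ and $\E(Z_s)\le0$.

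\begin{lemma}\label{l:advance}
If $V\neq\emptyset$, an advance of height $\opt+O(\rho)$ can be found in time $n^{O(\kappa^4)}$.
\end{lemma}
\begin{proof}
Suppose first that $w(V)>6b$. Then $\E(V\setminus B)\le-w(V)+6|B|<0$. Energy is additive over the components of $D-B$, so one of them has negative energy. Lemma~\ref{l:sweep} orders it with height $O(\rho)$, and $\opt\ge0$.

Otherwise, build the graph of all $n^{O(\kappa^4)}$ states. Find a path with the ends given in Lemma~\ref{l:path} whose largest load is least, and expand each replacement by Lemma~\ref{l:signature}. This gives a sequence of potentials from $0$ to $1_V$ that vanish at $r$ and change by at most one unit at a time. By subadditivity, each satisfies $\E(\delta\pi)\le\opt+O(\rho)$.

The length $F(\delta\pi)$ is the sum of the lengths of the cuts of all level sets $\{\pi\ge j\}$. Since $w\ge0$, it follows that
\[
\E(\delta\pi)\ge\sum_{j\ge1}\E(\{\pi\ge j\}).
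\]
Stop the first time that a term on the right is negative. Until then every term is nonnegative, hence at most $\opt+O(\rho)$. So the history of the level set that became negative is the required advance. If we never stop, use the history of $\{\pi\ge1\}$, which ends at $V$.
\end{proof}

An advance can be made permanent without any loss for the remaining instance. This is why errors do not accumulate.

\begin{lemma}\label{l:commit}
From an advance of height $k$ we can compute, in time polynomial in $n$ and $s$, a nonempty set $W$ and an ordering of $W$ of height at most $k$ with the following property. Give $D-W$ the credits
\[
w'(v)=w(v)+\#\{\text{arcs from $W$ to $v$}\}.
\]
This is a credit instance with energy $\E'(Y)=\E(W\cup Y)-\E(W)$, and $\E(W)+\opt'\le\opt$.
\end{lemma}
\begin{proof}
While some $Z_i\not\subseteq Z_{i+1}$, do the following. If $\E(Z_i\cap Z_{i+1})\le\E(Z_i)$, replace $Z_i$ by the intersection. Otherwise $\E(Z_i\cup Z_{i+1})<\E(Z_{i+1})$ by submodularity, and we replace $Z_{i+1}$ by the union. Either change leaves an advance of height $k$. The pair $(\sum\E(Z_i),\sum|Z_i|)$ decreases lexicographically, so after polynomially many changes the sets are nested.

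By a minimum cut computation, find a set $W$ of least energy among the subsets of $Z_s$. Since $\E(Z_s)\le0$, we may take $W\ne\emptyset$. For every $i$ and every $U\subseteq V$, submodularity and the choice of $W$ give
\begin{align*}
\E(Z_i\cap W)&\le\E(Z_i)+\E(W)-\E(Z_i\cup W)\le\E(Z_i),\\
\E(U\cup W)&\le\E(U)+\E(W)-\E(U\cap W)\le\E(U).
\end{align*}
The first line gives the ordering of $W$. The formula for $\E'$ follows by counting arcs, and $\deg+w$ does not increase at any vertex. The second line, applied to the prefixes of an optimal ordering, gives $\E(W)+\opt'\le\opt$.
\end{proof}

\subsection{The Complete Algorithm}
Algo.~\ref{alg} finds an advance (Line 2), commits to a set $W$ (Line 3), and continues on what remains (Line 4). The parameters $\rho$ and $b$ stay fixed during the recursion.

\begin{algorithm}[h]
\caption{\textsc{DualSweep}}\label{alg}
\KwIn{a credit instance $(D,w)$}
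\KwOut{an ordering of its vertices}
\lIf{$D$ has no vertices}{\Return the empty ordering}
compute an advance by Lemma~\ref{l:advance}\;
compute $W$, its ordering, and $w'$ by Lemma~\ref{l:commit}\;
\Return the ordering of $W$ followed by \textsc{DualSweep}$(D-W,w')$\;
\end{algorithm}

\begin{theorem}\label{t:scheme}
For URBM with $n\ge2$ uniform cylinders and any $0<\varepsilon\le1$, a plan with at most $\mrb+\varepsilon\sqrt n$ running buffers can be computed from the dependency graph in deterministic time $n^{O(\varepsilon^{-10})}$.
\end{theorem}
\begin{proof}
Let $c_2\rho$ bound the error term in Lemma~\ref{l:advance}. We show by induction on $|V|$ that Algo.~\ref{alg} returns an ordering of height at most $\opt+c_2\rho$. Prefixes within $W$ satisfy this bound by Lemmas~\ref{l:advance} and~\ref{l:commit}. Later prefixes have energy at most $\E(W)+\opt'+c_2\rho\le\opt+c_2\rho$. There are at most $2n$ rounds.

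Set $\rho=\varepsilon\sqrt n/(c_2+1)$, so that $\kappa=\Theta(\varepsilon^{-2})$ and $\lambda=\Theta(\varepsilon^5\sqrt n)$. If $\lambda\ge1$, then $\rho\ge1$, and we run Algo.~\ref{alg} on both instances of Lemma~\ref{l:reduce}. In time $n^{O(\varepsilon^{-8})}$ this gives a plan with at most $\mrb+1+c_2\rho\le\mrb+\varepsilon\sqrt n$ running buffers.

If $\lambda<1$, then $n=O(\varepsilon^{-10})$. In that case dynamic programming over the subsets of $T$ finds an optimal ordering in time $2^{O(n)}$.
\end{proof}

In particular, the error $\sqrt n/\log^Cn$ of Corollary~\ref{c:eth} is attainable in quasi-polynomial time.

\section{Conclusions}\label{sec:concl}
For unlabeled uniform cylinders, $\sqrt n$ is both the worst-case number of running buffers and the scale of the best additive approximation. Every fixed fraction of it is an attainable error in polynomial time, while no smaller power of $n$ is, unless $\mathrm P=\mathrm{NP}$. For labeled uniform cylinders the corresponding exponent is $1$.

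Several questions remain. Can the error $\varepsilon\sqrt n$ be reached in a time whose exponent does not depend on $\varepsilon$? Is an error of $\varepsilon n$ attainable in the labeled setting? Does the scheme extend to footprints such as rotated squares, for which planarity of the dependency graph is not guaranteed?

\begin{thebibliography}{99}\small
\bibitem{gao} K. Gao, S. W. Feng, B. Huang, and J. Yu, ``Minimizing running buffers for tabletop object rearrangement: Complexity, fast algorithms, and applications,'' arXiv:2304.01764, 2023.
\bibitem{han} S. D. Han, N. M. Stiffler, A. Krontiris, K. E. Bekris, and J. Yu, ``High-quality tabletop rearrangement with overhand grasps: Hardness results and fast methods,'' arXiv:1705.09180, 2017.
\bibitem{bereg} S. Bereg and A. Dumitrescu, ``The lifting model for reconfiguration,'' \emph{Discrete Comput. Geom.}, vol.~35, 2006.
\bibitem{manuch} J. Ma\v nuch, C. Thachuk, L. Stacho, and A. Condon, ``NP-completeness of the energy barrier problem without pseudoknots and temporary arcs,'' \emph{Natural Computing}, vol.~10, 2011.
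\bibitem{lokshtanov} D. Lokshtanov and A. E. Mouawad, ``The complexity of independent set reconfiguration on bipartite graphs,'' \emph{ACM Trans. Algorithms}, vol.~15, 2018.
\bibitem{deberg} M. de Berg, B. M. P. Jansen, and D. Mukherjee, ``Independent set reconfiguration thresholds of hereditary graph classes,'' arXiv:1610.03766, 2016.
\bibitem{bulteau} L. Bulteau, B. Marchand, and Y. Ponty, ``A new parametrization for independent set reconfiguration and applications to RNA kinetics,'' in \emph{IPEC}, 2021.
\bibitem{anand} A. Anand, ``Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more,'' arXiv:2610.17237, 2026.
\bibitem{harpeled} S. Har-Peled, A. Nayyeri, M. Salavatipour, and A. Sidiropoulos, ``How to walk your dog in the mountains with no magic leash,'' arXiv:1401.7042, 2014.
\bibitem{fox} K. Fox, P. N. Klein, and S. Mozes, ``A polynomial-time bicriteria approximation scheme for planar bisection,'' in \emph{STOC}, 2015.
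\bibitem{monien} B. Monien and I. H. Sudborough, ``Min cut is NP-complete for edge weighted trees,'' \emph{Theoret. Comput. Sci.}, vol.~58, 1988.
\bibitem{bodlaender} H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks, ``Approximating treewidth, pathwidth, frontsize, and shortest elimination tree,'' \emph{J. Algorithms}, vol.~18, 1995.
\bibitem{park} J. K. Park and C. A. Phillips, ``Finding minimum-quotient cuts in planar graphs,'' in \emph{STOC}, 1993.
\bibitem{bernstein} A. Bernstein, M. Probst Gutenberg, and T. Saranurak, ``Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing,'' in \emph{FOCS}, 2020.
\bibitem{bienstock} D. Bienstock and P. Seymour, ``Monotonicity in graph searching,'' \emph{J. Algorithms}, vol.~12, 1991.
\bibitem{tamaki} H. Tamaki, ``A polynomial time algorithm for bounded directed pathwidth,'' in \emph{WG}, 2011.
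\bibitem{tamassia} R. Tamassia and I. G. Tollis, ``A unified approach to visibility representations of planar graphs,'' \emph{Discrete Comput. Geom.}, vol.~1, 1986.
\bibitem{hoory} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006. The construction is due to Margulis and to Gabber and Galil.
\bibitem{lt1} R. J. Lipton and R. E. Tarjan, ``A separator theorem for planar graphs,'' \emph{SIAM J. Appl. Math.}, vol.~36, 1979.
\bibitem{lt2} R. J. Lipton and R. E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol.~9, 1980.
\end{thebibliography}

\section*{Appendix}
\subsection*{Constructing the Signatures}
\begin{proof}[Proof of Lemma~\ref{l:signature}]
\emph{Step 1: a residual network.} Write $\beta=[q]-[p]$. Let $y$ be the distance from the face $p$ along steps, and let $z_0$ be the chain of a shortest simple path from $p$ to $q$. Put $a_e=y(\mathrm{left}(e))-y(\mathrm{right}(e))$. The triangle inequality gives $0\le a_e\le c_e$, so $\ell_e(x)=c_e\max(x,0)-a_ex$ is convex and nonnegative.

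Every chain $z$ with boundary $\beta$ has $\sum_ea_ez_e=y(q)$, and hence $F(z)=y(q)+\sum_e\ell_e(z_e)$. Since $F(z_0)=y(q)$, all the terms $\ell_e((z_0)_e)$ vanish. For any potential $\pi$, define
\[
\Phi(\pi)=F(z_0+\delta\pi)-F(z_0)=\sum_{e=u\to v}\psi_e\bigl(\pi(u)-\pi(v)\bigr),
\qquad \psi_e(x)=\ell_e((z_0)_e+x).
\]
Each $\psi_e$ is convex and nonnegative, with $\psi_e(0)=0$. Write $\vee,\wedge$ for pointwise maximum and minimum, and put $g(U)=\Phi(1_U)$ for $U\subseteq V\cup\{r\}$. We obtain three properties.
\begin{itemize}
\item[(a)] $\Phi$ is nonnegative and invariant under adding constants. It is submodular, since a convex function of a difference is. So $\Phi(\pi\vee\pi')$ and $\Phi(\pi\wedge\pi')$ are both at most $\Phi(\pi)+\Phi(\pi')$.
\item[(b)] $g(U)$ is the capacity leaving $U$ in a network with nonnegative capacities. The arc $e=u\to v$ contributes capacity $\psi_e(1)$ from $u$ to $v$ and $\psi_e(-1)$ from $v$ to $u$.
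\item[(c)] $\Phi(\pi)\ge\sum_{j\in\Z}g(\{\pi\ge j\})$, because $\psi_e(x)\ge|x|\,\psi_e(\operatorname{sign}x)$ for integers $x$.
\end{itemize}

\emph{Step 2: finding sparse sets.} For a vertex set $C$ that meets $B$, put $C_B=C\cap B$ and $m_C(U)=\min(|C_B\cap U|,|C_B\setminus U|)$. Call $U$ \emph{sparse for $C$} if $g(U)<\alpha\,m_C(U)$. We show how to find a sparse set whenever one exists.

Apply Lemma~\ref{l:dp} to $\beta$ and the functional $L_C(z)=\sum_{v\in C_B}\pi_z(v)$. Write each output as $z_0+\delta\pi$ with $\pi(r)=0$, and test all level sets of $\pi$.

To see that this works, let $\Delta(z)$ be the distance from $L_C(z)-L_C(z_0)$ to the nearest multiple of $|C_B|$. Modulo $|C_B|$, the sum of $\pi$ over $C_B$ equals the sum of the sizes of its nontrivial level sets within $C_B$. Therefore
\[
\Delta(z_0+\delta\pi)\le\sum_jm_C(\{\pi\ge j\}),
\qquad \Delta(z_0+\delta1_U)=m_C(U).
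\]
Let $U$ be sparse. Since $\|z_0+\delta1_U\|_1\le2|A|$, some output $z_0+\delta\pi$ has the same value of $L_C$ as $z_0+\delta1_U$ and satisfies $\Phi(\pi)\le g(U)$. By (c),
\[
\sum_jg(\{\pi\ge j\})\le g(U)<\alpha\,m_C(U)\le\alpha\sum_jm_C(\{\pi\ge j\}).
\]
So one of its level sets is sparse.

\emph{Step 3: an ordered partition.} Start with the single part $V\cup\{r\}$. Call a part $C$ \emph{large} if $|C_B|>\rho$. While some large part $C$ has a sparse set $U$, replace $C$ by $C\cap U$ followed by $C\setminus U$. Both new parts meet $B$, so there are at most $b$ splits.

By (b), a split increases the total capacity from earlier to later parts by at most $g(U)<\alpha\,m_C(U)$. Charge $\alpha$ to each vertex of $C_B$ on the side with fewer such vertices. A vertex is charged only when its part is large, and each charge at least halves the number of vertices of $B$ in its part. So it is charged at most $1+\log_2\kappa\le\kappa$ times.

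Let $C_1,\dots,C_l$ be the final partition, and put $R_i=C_1\cup\dots\cup C_i$. The charging shows that
\begin{equation}\label{e:prefix}
g(R_i)\le\alpha b\kappa=\rho\qquad(0\le i\le l).
\end{equation}
Let $\sigma_\beta$ list the functionals $L_C$ of the large parts. There are fewer than $\kappa$ of them.

\emph{Step 4: equal signatures force near agreement on each part.} Let $z,z'$ be as in the lemma. Write $z=z_0+\delta\pi$ and $z'=z_0+\delta\pi'$ with $\pi(r)=\pi'(r)=0$. Then $\Phi(\pi),\Phi(\pi')\le2\lambda$.

Let $C$ be a large part, and let $M,M'$ be integer medians of $\pi,\pi'$ on $C_B$. As $C$ has no sparse set, (c) gives
\[
\sum_{v\in C_B}|\pi(v)-M|=\sum_jm_C(\{\pi\ge j\})\le2\lambda/\alpha=\rho/2,
\]
and likewise for $\pi'$. The signatures agree, so $\pi$ and $\pi'$ have the same sum on $C_B$. Hence $|C_B|\,|M-M'|\le\rho<|C_B|$, which forces $M=M'$. It follows that $\pi$ and $\pi'$ differ on at most $\rho$ vertices of $C_B$. For parts that are not large, this conclusion is trivial.

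\emph{Step 5: the deformation.} Let $\theta$ run in increasing order through the potentials $j+1_{R_i}$, from the constant $\min\pi$ to the constant $\max\pi'$. The potential $\pi_\theta=\pi\vee(\pi'\wedge\theta)$ vanishes at $r$ and rises from $\pi$ to $\pi\vee\pi'$. By (a) and \eqref{e:prefix}, $\Phi(\pi_\theta)\le\Phi(\pi)+2\lambda+\rho$. Since $\pi_\theta\ge\pi$ and $w\ge0$, we get
\[
\E(z_0+\delta\pi_\theta)\le\E(z)+2\lambda+\rho\le\E(z)+2\rho .
\]
Consecutive potentials $\theta$ differ by $1$ on a single part $C$. So $\pi_\theta$ increases by $1_Y$ for some $Y\subseteq\{v\in C:\pi(v)<\pi'(v)\}$. Here $r\notin Y$, and $|Y\cap B|\le\rho$ by Step 4.

Apply Lemma~\ref{l:sweep} to $\chi(Y')=\E(z_0+\delta(\pi_\theta+1_{Y'}))$. Its hypotheses hold because helper arcs have $c_e=0$ and $\deg+w\le6$. It breaks the increase into single vertices at an extra cost of $O(\rho)$.

We thus pass from $\pi$ to $\pi\vee\pi'$ with energy at most $\E(z)+O(\rho)$. Do the same starting from $\pi'$, and append that sequence in reverse.
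\end{proof}

\subsection*{Following an Optimal Ordering through the States}
\begin{proof}[Proof of Lemma~\ref{l:path}]
Fix an optimal ordering of $V$. By Lemma~\ref{l:sweep}, $\opt=O(\sqrt n)=O(b)$. So every prefix $U$ has $\out(U)=\E(U)+w(U)\le K$, where $K$ is an absolute constant times $b$. Take $m=\lfloor4K/\lambda\rfloor+25$. Since $b/\lambda=4\kappa^3$, this is $O(\kappa^3)$.

\emph{Step 1: cutting the exact cuts into pieces.} A \emph{division} of a prefix $U$ is a partition of the steps of $\delta1_U$ into nonempty pieces of length at most $\lambda$. These pieces use disjoint arcs, so their lengths add up to $\out(U)$ and their energies add up to $\E(U)$. A \emph{merge} replaces two pieces by their sum, provided that the sum is a piece of length at most $\lambda$. A \emph{split} is the reverse.

We claim that a division that allows no merge has at most $4K/\lambda+1$ pieces. Call a piece \emph{long} if its length exceeds $\lambda/2$, and \emph{short} otherwise. There are at most $2K/\lambda$ long pieces, and at most one short piece has zero boundary. View each piece with boundary $[q]-[p]\ne0$ as an arrow from $p$ to $q$. The boundaries sum to zero, so the arrows decompose into directed cycles. On such a cycle a short piece is followed by a long one, since otherwise the two could be merged. This proves the claim.

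Start with the empty division of the empty prefix. To pass from $U$ to the next prefix $U\cup\{v\}$, do the following.
\begin{enumerate}
\item Make each step on an arc at $v$ a piece of its own, using at most two splits for each. To do so, write its piece as a walk together with closed walks. If the step lies on the walk, split off the portion after the step, and then the step. If it lies on a closed walk, split off that closed walk, and then the step.
\item Replace these single steps by the single steps of $\delta1_{U\cup\{v\}}$ on the arcs at $v$. Call this a \emph{flip}. As $\lambda\ge1$, the result is a division of $U\cup\{v\}$.
\item Merge for as long as possible.
\end{enumerate}
There are at most $8$ arcs at $v$, so the first two stages add at most $24$ pieces. Every division therefore has at most $m$ pieces. The last division is the single step $\delta1_V$ on the arc at $r$.

\emph{Step 2: passing to the pool.} A \emph{stand-in} for a piece $z$ of a division is a member of $\mathcal P$ that is equivalent to $z$ and has energy at most $\E(z)$. We have $\|z\|_1\le|A|$. So for each $\beta'$, the list computed for $(\partial z,\beta')$ contains a piece that is no longer than $z$ and has the same values of all the functionals. This piece lies in $\mathcal P_0$, is a stand-in for $z$, and also agrees with $z$ on $\sigma_{\beta'}$.

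Choosing a stand-in for each piece of a division of $U$ gives a state of load at most $\E(U)\le\opt$. Two stand-ins for the same piece are equivalent. Hence all states obtained from one division are connected through such states. It remains to connect consecutive divisions.

Consider a merge or a split with $z_3=z_1+z_2$. For $i=1,2$, choose a stand-in $y_i\in\mathcal P_0$ that agrees with $z_i$ on $\sigma_{\partial z_3}$. Then $y_1+y_2$ lies in $\mathcal P$, has length at most $2\lambda$, and has the boundary and signature of $z_3$. Moreover,
\[
\E(y_1+y_2)\le\E(z_1)+\E(z_2)=\E(z_3).
\]
So $y_1+y_2$ is a stand-in for $z_3$. With the other stand-ins unchanged, the states before and after have the same potential and are adjacent.

For a flip at $v$, let the single steps involved stand in for themselves, and keep the other stand-ins. The sum of the state changes by $\delta1_v$, so its potential changes by $1_v$. These states are adjacent too.

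Finally, let the step $\delta1_V$ stand in for itself. The last state then has potential $1_V$.
\end{proof}

\end{document}
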